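\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}

\title{Correcting False Data up to Half the Security Index by Linear
Programming in Line-Metered Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The security index $\alpha_k$ of a measurement is the least number of meters
that must be falsified to change it unobservably. No estimator can guarantee
its true value against $\alpha_k/2$ or more false readings. This paper shows
that every smaller attack can be corrected in polynomial time, for all
measurements at once and each according to its own index. The result holds for
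DC networks with arbitrary topology and positive reactances, provided that every
line has at least as many flow meters as either end bus has injection meters.
The estimator solves linear programs with totally unimodular constraint
matrices, whereas no fixed weighting of the usual $l_1$ estimator has this
guarantee in general. Recovery is exact without noise. Under noise with a known
bound, the error bound is independent of the magnitude of the false data. Exact
recovery extends to increasing nonlinear flow laws. The metering assumption
cannot be dropped: the task is NP-hard if lines may be unmetered, and also if
injection meters cost any fixed factor more to attack than flow meters.
\end{abstract}

\begin{IEEEkeywords}
Secure state estimation, security index, false data, linear programming, total
unimodularity.
\end{IEEEkeywords}

\section{Introduction}

A control center infers the state of a power network from reported line flows
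and bus injections. An adversary who alters several reports in a coordinated
way can move the estimate and leave no residual \cite{LNR}. The security index
$\alpha_k$ of \cite{STJ} is the smallest number of meters needed for such an
attack on a given measurement $k$. Sou, Sandberg and Johansson \cite{SSJ} proved
that $l_1$ relaxation computes this index exactly for totally unimodular
measurement matrices, and hence for networks without injection meters.
Hendrickx et al.\ \cite{HJJSS} proved that the index is NP-hard to compute in
general, and that it is a minimum cut when the lines are metered at least as
heavily as the buses.

These results tell the operator how much redundancy protects each measurement.
They do not provide an estimator that makes use of it. If fewer than
$\alpha_k/2$ readings are false, then the data determine the true value of
measurement $k$, and this threshold is the best possible \cite{ST}. It matters
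that the threshold depends on $k$. The benchmark systems studied in \cite{SSJ}
have many measurements of index one or two, so a guarantee in terms of the
smallest index would allow no false reading at all.

Two kinds of estimators are in common use. The first searches over the possible
sets of false readings \cite{MCR,FTD,SMT,LPZ}. Such a search can reach the
threshold, but its worst-case running time is exponential, and the underlying
problem is NP-hard for general measurement matrices \cite{MMST}. The second
minimizes the $l_1$ norm of the residual \cite{AE,CT}. It is efficient, but
injection meters act as leverage points and can make it fail well below the
threshold \cite{CA,AE}. So the meters that had to be excluded in \cite{SSJ} are
also the obstacle to estimation.

This paper removes that obstacle under the metering assumption of \cite{HJJSS}.
The assumption holds, for instance, if each line has one flow meter and an
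arbitrary set of buses have one injection meter each. For DC networks with
positive reactances, a polynomial-time estimator is constructed which, from
noise-free data, returns the true value of every measurement $k$ for which fewer
than $\alpha_k/2$ readings are false. It is not told the number of false
readings, and it does not try to locate them. Its objective function is built
from a maximum flow and from the sign of the power balance at each metered bus.
No earlier polynomial-time estimator with this guarantee appears to be known
when injections are metered, even for fully measured networks.

{\bf Outline:} The model and the limit on correction are given in
Section~\ref{sec:model}. The estimator and its guarantees are stated in
Section~\ref{sec:main}. Section~\ref{sec:related} shows why a metering
assumption is needed and reviews earlier work. Section~\ref{sec:proof} contains
the proofs, and Section~\ref{sec:example} works through an example.

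\section{State Estimation and the Limit Set by the Security Index}
\label{sec:model}

\subsection{Power network model}

Let $V$ be a set of $n+1$ buses, joined by lines. Parallel lines are allowed.
The set of lines at bus $v$ is denoted $E(v)$ and is assumed nonempty. A state
is a vector $\theta\in\mathbb{R}^V$ of phase angles, of which only the
differences matter. For a line $e$ with ends $v$ and $u$, write
$x_{ve}(\theta)=\theta_v-\theta_u$. The power leaving $v$ along $e$ is
$\varphi_{ve}(x_{ve}(\theta))$, where the \emph{flow law} $\varphi_{ve}$ is a
known increasing bijection of $\mathbb{R}$. The main case is the DC model
\cite{AE}, in which $\varphi_{ve}(x)=d_e x$ and $d_e>0$ is the reciprocal of the
reactance.

A \emph{flow meter} $i$ at end $v$ of line $e$, and an \emph{injection meter}
$j$ at bus $v$, measure respectively
\begin{equation*}
h_i(\theta)=\varphi_{ve}(x_{ve}(\theta)),\qquad
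h_j(\theta)=\sum_{e\in E(v)}\varphi_{ve}(x_{ve}(\theta)).
\end{equation*}
Except in Theorem~\ref{thm:noise}, the readings are noise-free:
\begin{equation}\label{eq:data}
z=h(\theta^\star)+a.
\end{equation}
Here $\theta^\star$ is the true state and $a$ is the attack. Meter $k$ is
\emph{attacked} if $a_k\neq0$. It has a known rational weight $w_k>0$, the cost
of attacking it, and $\|a\|_w$ is the total weight of the attacked meters. With
unit weights, $\|a\|_w$ is the number of false readings.

\subsection{Security index and cuts}

The security index of measurement $k$ is
\begin{equation}\label{eq:index}
\alpha_k=\min\big\{\|h(\theta)-h(\theta')\|_w :
h_k(\theta)\neq h_k(\theta')\big\}.
\end{equation}
For the DC model with unit weights this is the index of \cite{STJ,SSJ}. A
protected meter is modeled by a weight larger than twice the total weight of the
unprotected ones. Then either (\ref{eq:index}) is the index with protection of
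\cite{SSJ}, or it is more than twice the weight of every admissible attack.

Let $S\subseteq V$, with indicator vector $\mathbf{1}_S$. A line \emph{crosses}
$S$ if exactly one of its ends is in $S$. Let $c(S)$ be the total weight of the
flow meters on crossing lines. Let $\kappa(S)$ be $c(S)$ plus the total weight
of the injection meters at buses incident to a crossing line. The set $S$
\emph{separates} two buses $s$ and $t$ if it contains exactly one of them.
Define
\begin{equation*}
\kappa_{st}=\min\{\kappa(S): S \text{ separates } s \text{ and } t\}.
\end{equation*}
Because the flow laws are increasing, adding a positive multiple of
$\mathbf{1}_S$ to a state changes precisely the measurements counted in
$\kappa(S)$. Hence
\begin{equation}\label{eq:alphakappa}
\alpha_k\le\kappa_{st}
\end{equation}
whenever $s$ and $t$ are the ends of a line whose flow appears in $h_k$.

\subsection{The limit on correction}\label{subsec:limit}

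The following argument is standard \cite{CT,FTD,ST}. Take unit weights and an
integer $q\ge\alpha_k/2$, and let $\theta,\theta'$ attain (\ref{eq:index}).
Divide the meters on which they differ into two groups of size at most $q$. Let
$z$ agree with $h(\theta')$ on the first group and with $h(\theta)$ elsewhere.
Either state explains $z$ with at most $q$ false readings, so no estimator can
guarantee the value of measurement $k$.

Conversely, for any weights, let $2\|a\|_w<\alpha_k$ and let $\hat\theta$ solve
\begin{equation}\label{eq:l0}
\mathop{\rm minimize}_{\theta}\quad\|z-h(\theta)\|_w .
\end{equation}
Then $\|h(\hat\theta)-h(\theta^\star)\|_w\le2\|a\|_w<\alpha_k$, and so
$h_k(\hat\theta)=h_k(\theta^\star)$.

\section{Problem Statement and Main Result}\label{sec:main}

\subsection{Problem statement}

Call an estimator $z\mapsto\hat\theta$ \emph{index-optimal} if, for all
$\theta^\star$, $a$ and $k$,
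\begin{equation*}
2\|a\|_w<\alpha_k\quad\Longrightarrow\quad
h_k(\hat\theta)=h_k(\theta^\star).
\end{equation*}
The problem is to construct such an estimator without solving the combinatorial
problem (\ref{eq:l0}). The following assumption is made.

\smallskip
\noindent{\bf Assumption M.} For each line $e$ and each end $v$ of $e$, the
total weight of the flow meters on $e$ is at least the total weight of the
injection meters at $v$.
\smallskip

A single flow meter counts for both ends of its line. Protecting flow meters
preserves the assumption. Protecting injection meters generally does not.

\subsection{The linear program}\label{subsec:LP}

Fix two distinct buses $s$ and $t$ and a tolerance $\tau\ge0$. For noise-free
data, $\tau=0$. A convex function for estimating
$\theta^\star_s-\theta^\star_t$ is built in three steps.

\emph{Step 1: references.} Each injection meter $j$ at bus $v$ is given, on each
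line $e\in E(v)$, a flow meter $i(j,e)$ called its \emph{reference}. The
following is required.
\begin{description}
\item[(R)] For each flow meter $i$ and each end $v$ of its line, the injection
meters at $v$ that refer to $i$ have total weight at most $w_i$.
\end{description}
With unit weights and at most one injection meter per bus, any choice will do.
In general, represent the injection meters at $v$ by consecutive intervals
starting at zero, with lengths equal to their weights. Do the same for the flow
meters of each line in $E(v)$. Split the injection meters at all the endpoints
that occur, giving each piece the reading of the original meter and its length
as weight. By Assumption~M, each piece lies within the interval of one flow
meter on each line. These references satisfy (R). The splitting at most doubles
the number of meters and changes neither $\kappa$ nor $\|a\|_w$.

\emph{Step 2: routing.} Choose numbers $f_{je}$, one for each injection meter
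$j$ and each line $e$ at its bus, such that
\begin{equation}\label{eq:cap}
\sum_e \max\{0,f_{je}\}\le w_j,\qquad \sum_e \max\{0,-f_{je}\}\le w_j,
\end{equation}
and such that every set $S$ separating $s$ and $t$ satisfies
\begin{equation}\label{eq:route}
c(S)+\sum_j|f_j(S)|\ge\kappa_{st}.
\end{equation}
Here $f_j(S)$ is the sum of $f_{je}$ over those lines $e$ at the bus of $j$ that
cross $S$. One maximum flow computation provides these numbers
(Lemma~\ref{lem:route}). Steps 1 and 2 do not use the readings.

\emph{Step 3: objective.} A flow meter $i$ at end $v$ of a line $e$, whose other
end is $u$, reports the angle differences $b_{iv}=\varphi_{ve}^{-1}(z_i)$ and
$b_{iu}=-b_{iv}$. Its residual is
\begin{equation*}
r_i(\theta)=|x_{ve}(\theta)-b_{iv}|.
\end{equation*}
For an injection meter $j$ at $v$, the outflows reported by its references and
its \emph{mismatch} are
\begin{equation*}
g_{je}=\varphi_{ve}\big(b_{i(j,e),v}\big),\qquad
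\sigma_j=z_j-\sum_{e\in E(v)}g_{je}.
\end{equation*}
Let $\tilde\sigma_j=\sigma_j$ if $|\sigma_j|>\tau$, and $\tilde\sigma_j=0$
otherwise. Attributing the whole mismatch to line $e$ gives the residual
\begin{equation}\label{eq:y}
y_{je}(\theta)=x_{ve}(\theta)-\varphi_{ve}^{-1}(g_{je}+\tilde\sigma_j).
\end{equation}
Put $U_j=\max\{0,\max_e y_{je}\}$ and $L_j=\max\{0,\max_e(-y_{je})\}$, and define
\begin{equation}\label{eq:psi}
\Psi_j=\begin{cases}
w_j(U_j+L_j) & \text{if } \tilde\sigma_j=0,\\[1mm]
w_jU_j-\sum_e|f_{je}|\,y_{je} & \text{if } \tilde\sigma_j>0,\\[1mm]
w_jL_j+\sum_e|f_{je}|\,y_{je} & \text{if } \tilde\sigma_j<0.
\end{cases}
\end{equation}
The problem to be solved is
\begin{equation}\label{eq:F}
\mathop{\rm minimize}_{\theta}\quad
F(\theta)=\sum_i w_i r_i(\theta)+\sum_j\Psi_j(\theta),
\end{equation}
where $i$ ranges over the flow meters and $j$ over the injection meters.

The flow laws enter (\ref{eq:F}) only through constants. Thus $F$ is convex and
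piecewise linear, and (\ref{eq:F}) is a linear program (LP). The linear terms in
(\ref{eq:psi}) have the following purpose. An outflow reading that is too low
pulls the estimated outflow down. On its own it also creates a positive
mismatch, whose linear term pulls outflows up. The two effects of the false
reading then act in opposite directions.

\subsection{Statement of main result}

The estimator is as follows.
\begin{enumerate}
\item Compute $\kappa_{st}$ for all pairs of buses, and find a maximum weight
spanning tree of the complete graph on $V$ with these weights.
\item For each tree edge $\{s,t\}$, solve (\ref{eq:F}) and record
$\theta_s-\theta_t$ at any minimizer.
\item Return a state $\hat\theta$ with the recorded differences.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let Assumption~M hold, let the data be as in (\ref{eq:data}), and let $\tau=0$.
Then the estimator is index-optimal. Moreover,
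$\hat\theta_s-\hat\theta_t=\theta^\star_s-\theta^\star_t$ for every pair of
buses with $2\|a\|_w<\kappa_{st}$.

The estimator solves $n(n+1)/2$ maximum flow problems and $n$ LPs of polynomial
size with totally unimodular constraint matrices. For the DC model with rational
data it runs in polynomial time.
\end{theorem}

Theorem~\ref{thm:main} rests on an inequality that holds for attacks of every
size. Define
\begin{equation*}
\Phi(\Delta)=\min\{F(\theta):\theta_s-\theta_t=\Delta\},\qquad
\Delta^\star=\theta^\star_s-\theta^\star_t .
\end{equation*}

\begin{theorem}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, for all distinct $s,t$ and all
$\Delta\in\mathbb{R}$,
\begin{equation}\label{eq:sharp}
\Phi(\Delta)-\Phi(\Delta^\star)\ge
\big(\kappa_{st}-2\|a\|_w\big)\,|\Delta-\Delta^\star| .
\end{equation}
\end{theorem}

The LP also reports how far its answer can be trusted. Let $\hat\Delta$ minimize
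$\Phi$. Let the \emph{margin} $\mu\ge0$ be the smaller of the two rates at which
$\Phi$ increases on leaving $\hat\Delta$ to the left and to the right.

\begin{corollary}\label{cor:margin}
Under the same hypotheses, if $2\|a\|_w<\kappa_{st}$, then
$\hat\Delta=\Delta^\star$ and $\mu\ge\kappa_{st}-2\|a\|_w$. If
$\hat\Delta\neq\Delta^\star$, then $\|a\|_w\ge(\kappa_{st}+\mu)/2$.
\end{corollary}

Thus one may fix $q<\kappa_{st}/2$ and raise an alarm when $\mu<\kappa_{st}-2q$.
Attacks of weight at most $q$ are then corrected without alarm, and no attack of
weight below $\kappa_{st}-q$ gets a wrong value accepted. For unit weights and
integer $q$ this trade-off is the best possible. To see this, argue as in
Section~\ref{subsec:limit}, dividing the meters of a minimum cut into groups of
sizes $q$ and $\kappa_{st}-q$.

\begin{theorem}\label{thm:noise}
Let Assumption~M hold, and let $z=h(\theta^\star)+a+\nu$ with
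$\|\nu\|_\infty\le\eta$. Suppose that all difference quotients of the flow laws
lie in $[d_0,d_1]$ with $d_0>0$, and that each bus has at most $\ell$ lines. Set
$\tau=(1+\ell d_1/d_0)\eta$. If $2\|a\|_w<\kappa_{st}$, then every minimizer
$\theta$ of (\ref{eq:F}) satisfies
\begin{equation*}
|\theta_s-\theta_t-\Delta^\star|\le 4n\tau/d_0 .
\end{equation*}
\end{theorem}

\begin{remark}
The flow laws need not be linear or lossless. Consider a line with series
admittance $g-\mathrm{i}b$, where $g\ge0$ and $b>0$, and with known voltage
magnitudes. The AC active power leaving either end is a constant plus a positive
multiple of $\sin(x-\psi)$, where $\psi=\arctan(g/b)$. It increases for
$|x|<\pi/2-\psi$. If the true angle differences lie in these ranges, the laws
can be continued linearly outside them, and Theorem~\ref{thm:main} applies. The
laws and their inverses are evaluated only in Step~3. Unknown voltage magnitudes
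and reactive power measurements are not covered.
\end{remark}

\section{Related Work}\label{sec:related}

\subsection{Rationale of the metering assumption}

Assumption~M is the condition under which \cite[Theorem~2]{HJJSS} identifies the
DC security index of a line with its minimum cut $\kappa_{st}$. The next
statement, proved in the Appendix, shows that for uniform weights it is also the
exact threshold for efficient estimation.

\begin{theorem}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no index-optimal estimator runs in polynomial
time on either of the following classes of DC networks with unit reactances and
at most one injection meter per bus.
\begin{description}
\item[(a)] Every line has one flow meter of weight $1$, and injection meters
have weight $p$. Here $p>1$ is any fixed rational number.
\item[(b)] All weights are $1$, and lines may be unmetered.
\end{description}
\end{theorem}

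The proof shows that an index-optimal estimator can be used to compute the
index. In case (b), the hardness of the index itself is due to \cite{HJJSS}.

\subsection{Relationship with minimum cut based results}

The quantity $\kappa_{st}$ comes from \cite{SSJckt,HJJSS}, and its
interpretation as a hypergraph cut from \cite{YOTI}. The auxiliary network in
Lemma~\ref{lem:route} is Lawler's \cite{Lawler}. Covering all pairs of buses by
one tree follows Gomory and Hu \cite{GH}.

The proof in \cite{HJJSS} charges injection meters to adjacent lines, and
Lemma~\ref{lem:total} uses an accounting of the same kind. There the charging
compares two known states. In estimation the true state is unknown, so the
charging has to be built into a function of the data alone. This is the role of
(\ref{eq:psi}), which is the new ingredient of this paper.

Near-minimum cuts, and their analogues in several classes of matroids, can be
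enumerated efficiently; see \cite{CXZ} and its references. The exponent of those
algorithms grows with the ratio of the size sought to the global minimum. The
ratio of $\alpha_k$ to the smallest index in a network is unbounded, so they do
not yield Theorem~\ref{thm:main}.

\subsection{Relationship with $l_1$ decoding}

Without injection meters, (\ref{eq:F}) is least absolute value estimation with
residuals expressed as angles. Its exactness is then the estimation counterpart
of \cite{SSJ}, and follows from the usual decomposition of a state into level
sets. No novelty is claimed for that case; see \cite{KZVRM} for related
nullspace conditions for incidence matrices. Local recovery conditions for
convex estimators in AC networks are given in \cite{JLSB}, in terms of a
vulnerability index different from (\ref{eq:index}).

Discarding the injection meters can give up two thirds of $\kappa_{st}$. Keeping
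them and rescaling the residuals, in the manner of \cite{CA}, does not reach the
limit either. The following statement is proved in the Appendix.

\begin{proposition}\label{prop:lav}
Consider the complete DC network on $N\ge4$ buses, with any positive reactances,
unit weights, and one meter on each line and at each bus. The estimator of
Theorem~\ref{thm:main} recovers the state from any $N-1$ false readings. For
every choice of coefficients $\omega_k>0$, there is an attack on
$\lfloor(N+3)/2\rfloor$ meters for which the true state does not minimize
$\sum_k\omega_k|z_k-h_k(\theta)|$.
\end{proposition}

\section{Proof of the Main Result}\label{sec:proof}

\subsection{Definitions}

The noise-free and noisy cases are treated together. In the first, put
$\gamma=\tau=0$. In the second, take $\tau$ from Theorem~\ref{thm:noise} and put
$\gamma=4\tau/d_0$.

\begin{definition}
Let $j$ be an injection meter at $v$. The {\bf contributions} of $j$ itself and
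of its reference on line $e$ are
\begin{equation*}
\rho_{j0}=z_j-h_j(\theta^\star),\qquad
\rho_{je}=\varphi_{ve}(x_{ve}(\theta^\star))-g_{je}.
\end{equation*}
\end{definition}

The contributions add up to the mismatch:
\begin{equation}\label{eq:sum}
\sigma_j=\rho_{j0}+\sum_{e\in E(v)}\rho_{je}.
\end{equation}
Three further properties are used.
\begin{description}
\item[(P1)] An unattacked flow meter $i$ has $r_i(\theta^\star)\le\gamma$.
\item[(P2)] Among $j$ and its references, the unattacked meters have
contributions whose absolute values sum to at most $\tau$.
\item[(P3)] If $\rho_{je}-\tilde\sigma_j\ge-2\tau$, then
$y_{je}(\theta^\star)\ge-\gamma/2$. If $\rho_{je}-\tilde\sigma_j\le2\tau$, then
$y_{je}(\theta^\star)\le\gamma/2$.
\end{description}
Without noise, (P1) and (P2) are immediate. With noise, an unattacked flow meter
has $r_i(\theta^\star)\le\eta/d_0$, and so contributes at most $d_1\eta/d_0$ in
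absolute value. An unattacked injection meter contributes at most $\eta$. This
gives (P1) and (P2). For (P3), note that $y_{je}(\theta^\star)$ is the
difference of two numbers whose images under $\varphi_{ve}$ differ by
$\rho_{je}-\tilde\sigma_j$. It therefore has the sign of
$\rho_{je}-\tilde\sigma_j$, and in the noisy case its absolute value is at most
$|\rho_{je}-\tilde\sigma_j|/d_0$.

\begin{definition}
Let $\theta$ be a state and $\delta=\theta-\theta^\star$. A {\bf gap set} for
$\theta$ is a set $S$ that separates $s$ and $t$ and satisfies
\begin{equation}\label{eq:gap}
\delta_u-\delta_{u'}>\gamma\qquad\text{for all } u\in S,\ u'\notin S.
\end{equation}
Given $\theta$ and $S$, the {\bf rate} of a piecewise linear function $G$ is
\begin{equation*}
G'=\lim_{\lambda\downarrow0}
\frac{G(\theta)-G(\theta-\lambda\mathbf{1}_S)}{\lambda}.
\end{equation*}
\end{definition}

\begin{definition}
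Let $S$ be a gap set, and let $j$ be an injection meter at a bus $v$ incident to
a crossing line. A {\bf culprit} of $j$ is an attacked meter, either $j$ or one
of its references, whose contribution is positive if $v\in S$ and negative if
$v\notin S$.
\end{definition}

\subsection{Proof}

The first two lemmas show that the LP can be set up and solved. The next two
bound the rate of its objective at a gap set.

\begin{lemma}\label{lem:route}
One maximum flow computation gives $\kappa_{st}$ and numbers $f_{je}$ satisfying
(\ref{eq:cap}) and (\ref{eq:route}).
\end{lemma}

\begin{IEEEproof}
Start with the node set $V$. For each flow meter $i$, join the ends of its line
by two opposite arcs of capacity $w_i$. For each injection meter $j$ at $v$, let
$N_j$ consist of $v$ and its neighbors. Add nodes $j_1,j_2$, an arc $j_1j_2$ of
capacity $w_j$, and arcs $uj_1$ and $j_2u$ of infinite capacity for all
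$u\in N_j$.

Consider the cuts of finite capacity whose source side meets $V$ in a given set
$S$. They must contain the arc $j_1j_2$ if $N_j$ meets both $S$ and its
complement, that is, if a line at $v$ crosses $S$. Otherwise that arc can be
avoided. The least capacity of these cuts is therefore $\kappa(S)$, and a
maximum flow from $s$ to $t$ has value $\kappa_{st}$.

Take such a flow, and let $p_{ju}$ and $p'_{ju}$ be its values on $uj_1$ and
$j_2u$. For each neighbor $u$ of $v$, set $f_{je}=p'_{ju}-p_{ju}$ on one line
$e$ joining $v$ and $u$, and $f_{je}=0$ on any parallel lines. Since
$\sum_{u\in N_j}p_{ju}=\sum_{u\in N_j}p'_{ju}\le w_j$, (\ref{eq:cap}) holds.

Let $S$ separate $s$ and $t$. The net flow leaving the nodes of $S$ has absolute
value $\kappa_{st}$. The arcs of the flow meters account for at most $c(S)$ of
it. The arcs of $j$ account for $\sum_{u\in N_j\cap S}(p_{ju}-p'_{ju})$, which
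equals $f_j(S)$ if $v\in S$ and $-f_j(S)$ otherwise. This gives
(\ref{eq:route}).
\end{IEEEproof}

\begin{lemma}\label{lem:lp}
The function $F$ is bounded below, and (\ref{eq:F}) can be written as an LP of
polynomial size with a totally unimodular constraint matrix. In particular, the
minimum in (\ref{eq:F}) and the minimum defining $\Phi$ are attained.
\end{lemma}

\begin{IEEEproof}
Replace each $y_{je}$ by $x_{ve}$ and each $r_i$ by $|x_{ve}|$. This changes $F$
by a bounded amount. Consider an injection meter $j$ with $\tilde\sigma_j>0$.
Let $X_+$ be the maximum of $0$ and the $x_{ve}$ with $f_{je}>0$. Define $X_-$
in the same way from the lines with $f_{je}<0$. By (\ref{eq:cap}), the modified
$\Psi_j$ is at least
\begin{align*}
w_j\big(\max\{X_+,X_-\}-X_+-X_-\big)
&=-w_j\min\{X_+,X_-\}\\
&\ge-\frac{w_j}{2}\sum_{e\in E(v)}|x_{ve}|,
\end{align*}
because the two sets of lines are disjoint. The same bound holds for
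$\tilde\sigma_j<0$ by symmetry, and trivially for $\tilde\sigma_j=0$. By (R),
the modified terms $w_ir_i$ cover the sum of these negative bounds. So the
modified $F$ is nonnegative.

Next write $y_{je}=\theta_v-\theta_u-\beta_{je}$, where $u$ is the other end of
$e$. Then $U_j$ is the least value of $\theta_v-\pi$ subject to
$\pi-\theta_v\le0$ and $\pi-\theta_u\le\beta_{je}$ for all $e\in E(v)$.
Similarly, $L_j$ is the least value of $\pi'-\theta_v$ subject to
$\pi'-\theta_v\ge0$ and $\pi'-\theta_u\ge\beta_{je}$. Each $r_i$ is a sum of two
such terms for a single line. All these terms have positive coefficients in $F$,
and the remaining terms are affine. Hence (\ref{eq:F}) is an LP in which each
constraint bounds the difference of two variables. Its constraint matrix is the
transposed incidence matrix of a directed graph, which is totally unimodular.
\end{IEEEproof}

\begin{lemma}\label{lem:local}
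Let $S$ be a gap set for $\theta$, and let $j$ be an injection meter at a bus
incident to a crossing line. Then
\begin{equation}\label{eq:local}
\Psi_j'\ge|f_j(S)|-\chi_jw_j,
\end{equation}
where $\chi_j=0$ if $j$ has no culprit, $\chi_j=1$ if its only culprit is a
reference on a crossing line, and $\chi_j=2$ otherwise.
\end{lemma}

\begin{IEEEproof}
Let $v$ be the bus of $j$, and drop the index $j$. Suppose first that $v\in S$.
Let $K\neq\emptyset$ be the set of crossing lines at $v$, and put
\begin{equation*}
A=\sum_{e\in K}|f_e|,\qquad B=\Big|\sum_{e\in K}f_e\Big|=|f_j(S)|.
\end{equation*}
Over $K$, the sum $A+B$ is twice the larger of the total positive part and the
total negative part of $f$. So (\ref{eq:cap}) gives
\begin{equation}\label{eq:AB}
B\le A,\qquad B\le w,\qquad A+B\le2w.
\end{equation}
The rate of $y_e$ is $1$ for $e\in K$ and $0$ otherwise. Consequently
$0\le U'\le1$, $-1\le L'\le0$, and
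\begin{equation}\label{eq:rates}
\Psi'=\begin{cases}
w(U'+L') & \text{if } \tilde\sigma=0,\\
wU'-A & \text{if } \tilde\sigma>0,\\
wL'+A & \text{if } \tilde\sigma<0.
\end{cases}
\end{equation}
Let $u(e)$ denote the other end of $e$, so that
\begin{equation}\label{eq:shift}
y_e(\theta)=y_e(\theta^\star)+\delta_v-\delta_{u(e)}.
\end{equation}

The following claim is made. Let $e_0\in K$, and suppose that no meter other
than the reference on $e_0$ is a culprit. Then
\begin{description}
\item[(i)] $y_{e_0}(\theta)>0$;
\item[(ii)] if in addition $\tilde\sigma\ge0$, then $U'=1$.
\end{description}
By (P2), any set of meters that are not culprits contributes at most $\tau$ in
total. Hence (\ref{eq:sum}) gives $\sigma-\rho_{e_0}\le\tau$. Since
$|\sigma-\tilde\sigma|\le\tau$, it follows that
$\rho_{e_0}-\tilde\sigma\ge-2\tau$, and (P3) yields
$y_{e_0}(\theta^\star)\ge-\gamma/2$. Now (\ref{eq:gap}) and (\ref{eq:shift})
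give (i).

For (ii), let $e\in E(v)\setminus K$. Its reference is not a culprit, so
$\rho_e-\tilde\sigma\le\tau$, and $y_e(\theta^\star)\le\gamma/2$ by (P3). As
$u(e)\in S$ and $u(e_0)\notin S$,
\begin{equation*}
y_{e_0}(\theta)-y_e(\theta)\ge-\gamma+\delta_{u(e)}-\delta_{u(e_0)}>0.
\end{equation*}
Together with (i), this shows that the maximum defining $U(\theta)$ is positive
and is attained only on lines of $K$. Hence $U'=1$, and the claim is proved.

The three cases of the lemma now follow from (\ref{eq:AB}) and
(\ref{eq:rates}).

\emph{No culprit.} Then $\sigma\le\tau$, so $\tilde\sigma\le0$. Statement (i)
applies to every line of $K$, so $L'=0$. If $\tilde\sigma=0$, then (ii) gives
$\Psi'=w\ge B$. If $\tilde\sigma<0$, then $\Psi'=A\ge B$.

\emph{The only culprit is the reference on some $e_0\in K$.} If
$\tilde\sigma=0$, then (ii) gives $\Psi'\ge0\ge B-w$. If $\tilde\sigma>0$, then
(ii) gives $\Psi'=w-A\ge B-w$. If $\tilde\sigma<0$, then $\Psi'\ge A-w\ge B-w$.

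\emph{Otherwise.} According to the sign of $\tilde\sigma$, the rate $\Psi'$ is
at least $-w$, $-A$ or $A-w$. Each of these is at least $B-2w$.

Finally, suppose that $v\notin S$. Negate $y$, $\delta$, $\rho$, $\sigma$ and
$\tilde\sigma$. This exchanges $U$ with $L$ and leaves (\ref{eq:psi}),
(\ref{eq:sum}), (\ref{eq:shift}), (P2) and (P3) valid. After the negation,
(\ref{eq:gap}) holds for $V\setminus S$, which contains $v$. The culprits have
positive contributions, and $y_e$ has rate $1$ for $e\in K$. The argument above
therefore applies without change.
\end{IEEEproof}

\begin{lemma}\label{lem:total}
If $S$ is a gap set for $\theta$, then $F'\ge\kappa_{st}-2\|a\|_w$.
\end{lemma}

\begin{IEEEproof}
Only the meters counted in $\kappa(S)$ have terms of nonzero rate. Consider a
flow meter $i$ on a crossing line $e$ with end $v\in S$. Call $i$
\emph{misleading} if it is attacked and $b_{iv}>x_{ve}(\theta^\star)$. In any
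case $r_i'\ge-1$. If $i$ is not misleading, then
$x_{ve}(\theta^\star)-b_{iv}\ge-\gamma$, by (P1) when $i$ is unattacked and by
definition otherwise. Then (\ref{eq:gap}) gives $x_{ve}(\theta)>b_{iv}$, so
$r_i'=1$. Adding these bounds to (\ref{eq:local}) gives
\begin{equation*}
F'\ge c(S)+\sum_j|f_j(S)|-\Lambda,
\end{equation*}
where
\begin{equation*}
\Lambda=\sum_{i\ \rm misleading}2w_i+\sum_j\chi_jw_j
\end{equation*}
and $j$ ranges over the injection meters counted in $\kappa(S)$. By
(\ref{eq:route}), it remains to show that $\Lambda\le2\|a\|_w$.

Charge $2w_i$ to each misleading meter $i$. For each $j$, charge $w_j$ to every
culprit of $j$ that is a reference on a crossing line, and $2w_j$ to every other
culprit of $j$. The charges made for $j$ total at least $\chi_jw_j$. So all the
charges together are at least $\Lambda$, and they fall on attacked meters only.
It suffices to check that no meter is charged more than twice its weight.

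An injection meter $j$ can only be a culprit of itself, so it is charged at most
$2w_j$.

Now let $i$ be an attacked flow meter on a line $e$ with ends $v$ and $u$. Its
contributions at $v$ have the sign of $x_{ve}(\theta^\star)-b_{iv}$, and its
contributions at $u$ have the opposite sign.

If $e$ does not cross $S$, then culprits at $v$ and at $u$ must have
contributions of the same sign. So $i$ is a culprit at one end at most. By (R),
it is charged at most $2w_i$.

If $e$ crosses $S$, let $v$ be the end in $S$. Being a culprit at either end
then requires $b_{iv}<x_{ve}(\theta^\star)$. Hence a misleading meter is never a
culprit, and is charged exactly $2w_i$. If $i$ is not misleading, then by (R) it
is charged at most $w_i$ from each end.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
Here $\gamma=0$. Assume $\Delta\neq\Delta^\star$, and let $\theta$ attain
$\Phi(\Delta)$. List the distinct entries of $\delta=\theta-\theta^\star$ that
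lie in the closed interval with ends $\delta_s$ and $\delta_t$ as
$\lambda_0<\lambda_1<\dots<\lambda_p$. Then
$\lambda_p-\lambda_0=|\Delta-\Delta^\star|$.

The set $S=\{u:\delta_u>\lambda_0\}$ is a gap set for
$\theta-\lambda\mathbf{1}_S$ whenever $0\le\lambda<\lambda_1-\lambda_0$.
Integrating Lemma~\ref{lem:total} along this segment shows that the state
$\theta^1=\theta-(\lambda_1-\lambda_0)\mathbf{1}_S$ satisfies
\begin{equation*}
F(\theta)-F(\theta^1)\ge(\kappa_{st}-2\|a\|_w)(\lambda_1-\lambda_0).
\end{equation*}
The list for $\theta^1$ has one entry fewer, and its remaining consecutive
differences are unchanged. After $p$ such steps one reaches a state $\theta^p$
with $\theta^p_s-\theta^p_t=\Delta^\star$. Summing the $p$ inequalities and
using $F(\theta^p)\ge\Phi(\Delta^\star)$ gives (\ref{eq:sharp}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Suppose $2\|a\|_w<\kappa_{st}$. Every edge $\{u,v\}$ of the tree path from $s$
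to $t$ has $\kappa_{uv}\ge\kappa_{st}$, since otherwise exchanging it for
$\{s,t\}$ would give a heavier tree. By Theorem~\ref{thm:sharp}, the difference
recorded for each of these edges is the true one. Summing along the path gives
$\hat\theta_s-\hat\theta_t=\theta^\star_s-\theta^\star_t$.

If $2\|a\|_w<\alpha_k$, then by (\ref{eq:alphakappa}) this conclusion applies to
the ends of every line whose flow appears in $h_k$. Hence
$h_k(\hat\theta)=h_k(\theta^\star)$.

The computational statements follow from Lemmas~\ref{lem:route}
and~\ref{lem:lp}. In the DC model with rational data, all coefficients of the
LPs are rational numbers computable in polynomial time.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:margin}]
The first statement is immediate from (\ref{eq:sharp}). For the second, the
convexity of $\Phi$ gives
$\Phi(\Delta^\star)-\Phi(\hat\Delta)\ge\mu|\hat\Delta-\Delta^\star|$. Adding
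(\ref{eq:sharp}) with $\Delta=\hat\Delta$ yields
$0\ge\mu+\kappa_{st}-2\|a\|_w$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noise}]
Let $\theta$ minimize $F$, and form the list $\lambda_0<\dots<\lambda_p$ as in
the proof of Theorem~\ref{thm:sharp}. If $\lambda_{l+1}-\lambda_l>\gamma$ for
some $l$, then $\{u:\delta_u>\lambda_l\}$ is a gap set. Lemma~\ref{lem:total}
then gives $F'>0$, which contradicts minimality. Since $p\le n$, it follows that
$\lambda_p-\lambda_0\le n\gamma=4n\tau/d_0$.
\end{IEEEproof}

\section{Numerical Demonstration}\label{sec:example}

The following example is computed by hand; no benchmark experiments are
reported. Take a triangle of buses $1,2,3$ with unit reactances, unit weights,
and one meter on each line and at each bus. Let $s=1$ and $t=2$. Then
$\kappa_{12}=5$, so two false readings can be corrected. The flow meters alone
have a cut of size two and cannot guarantee the correction of even one.

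Let $\theta^\star=0$. The attacker reports a flow of $1$ from bus $1$ to bus $2$
and an injection of $2$ at bus $1$. The other four readings are zero.

Consider first the ordinary $l_1$ estimator. For every state, the flow residuals
have $l_1$ norm at least $1$, because angle differences sum to zero around the
triangle. The injection residuals have $l_1$ norm at least $2$, because
injections sum to zero. Both $\theta^\star$ and the false state $(1,0,0)$ attain
the total of $3$, so this estimator cannot choose between them.

For (\ref{eq:F}), the mismatches are $\sigma_1=\sigma_2=1$ and $\sigma_3=0$.
Choose the maximum flow in which each injection meter carries one unit directly
from bus $1$ to bus $2$. The meters at buses $1$ and $2$ then have $|f_{je}|=1$
on the line $\{1,2\}$ and $f_{je}=0$ on their other line. With
$\Delta=\theta_1-\theta_2$ and $\xi=\theta_1-\theta_3$,
\begin{align*}
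\textstyle\sum_i r_i&=|\Delta-1|+|\xi|+|\xi-\Delta|,\\
\Psi_1&=\max\{0,\Delta-2,\xi-1\}-\Delta+2,\\
\Psi_2&=\max\{0,-\Delta,\xi-\Delta-1\}+\Delta,\\
\Psi_3&=\max_v\theta_v-\min_v\theta_v .
\end{align*}
For fixed $\Delta$, the choice $\xi=\min\{0,\Delta\}$ minimizes all four
expressions. Therefore
\begin{align*}
\Phi(\Delta)={}&2+|\Delta-1|+2|\Delta|\\
&+\max\{0,\Delta-2\}+\max\{0,-\Delta\}.
\end{align*}
The unique minimizer is the true value $\Delta=0$. The margin is
$\mu=1=5-2\cdot2$, so (\ref{eq:sharp}) is tight. Corollary~\ref{cor:margin}
certifies that any other value of $\Delta$ requires at least three false
readings, and the state $(1,0,0)$ requires exactly three.

\section{Conclusion}

When the lines of a DC network are metered at least as heavily as its buses,
linear programming achieves all the resilience that the security index measures.
From noise-free data, every measurement is recovered whenever the attack is
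smaller than half of that measurement's own index. Injection meters destroy the
total unimodularity of the measurement matrix. However, once they are routed by
a maximum flow and penalized according to the sign of their mismatch, they lead
again to totally unimodular constraints. With unmetered lines, or with injection
meters that cost more to attack than flow meters, the same guarantee is NP-hard
to provide. The AC model with unknown voltage magnitudes remains open.

\section*{Appendix}

\subsection{Proof of Theorem~\ref{thm:hard}}

In the three-terminal cut problem, a graph $G$ with vertices $s,t,r$ is given.
One seeks the least number $\lambda$ of edges whose removal separates these
three vertices pairwise. This problem is NP-hard \cite{DJPSY}. Double every edge
of $G$, so that $\lambda$ is even, and let $m_G$ be the resulting number of
edges.

Regard each edge as a line with one flow meter. Add $M$ new buses, each joined
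to $s$, $t$ and $r$, and each with an injection meter. No other bus has an
injection meter. In case (a), all new lines have a flow meter; put $c=1$. In
case (b), only the new lines to $r$ have one; put $c=0$ and $p=1$. Let
$\varepsilon=\min\{1,p-c\}>0$ and $M=\lceil m_G/\varepsilon\rceil$. Define
\begin{equation*}
\alpha=\min\{\|h(\theta)\|_w:\theta_s=1,\ \theta_t=0\}.
\end{equation*}
It is claimed that $\alpha=2cM+\lambda$.

For the upper bound, take an optimal partition of $G$ into three parts
containing $s$, $t$ and $r$. Give these parts the angles $1$, $0$ and $1/2$, and
give every new bus the angle $1/2$. All metered injections vanish, and the cost
is $2cM+\lambda$.

For the lower bound, consider the cost of the meters at a new bus $v$ and on its
three lines. At least one of its lines to $s$ and $t$ carries flow. If the
injection at $v$ is nonzero, the cost is therefore at least
$p+c\ge2c+\varepsilon$. If the injection is zero, at least two of the three
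lines carry flow, and the cost is at least $2c$. If the injection is zero and
$\theta_r\in\{0,1\}$, then $\theta_v\in\{1/3,2/3\}$, all three lines carry flow,
and the cost is $2c+1$.

So for $\theta_r\in\{0,1\}$ the total cost is at least
$(2c+\varepsilon)M\ge2cM+\lambda$. For $\theta_r\notin\{0,1\}$, the edges of $G$
that carry flow separate the three terminals, and the total is again at least
$2cM+\lambda$. This proves the claim. In particular, $\alpha$ is even.

For an odd $q\ge1$, add $q$ lines from $s$ to $t$, each with a flow meter of
weight $1$ at $s$. The injection meters are unaffected. By linearity, each of
these $q$ meters has security index $\alpha+q$. Let them read $1$, and let all
other meters read $0$.

If $q<\alpha$, the zero state explains the readings with an attack of weight
$q<(\alpha+q)/2$. An index-optimal estimator must then return
$\hat\theta_s-\hat\theta_t=0$. If $q>\alpha$, a state attaining $\alpha$
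explains them with an attack of weight $\alpha<(\alpha+q)/2$. The estimator must
then return $\hat\theta_s-\hat\theta_t=1$. Running it for all odd
$q\le2M+m_G+1$ determines $\alpha$, and hence $\lambda$.

\subsection{Proof of Proposition~\ref{prop:lav}}

Every nonempty proper subset $S$ of the buses has
$\kappa(S)=|S|(N-|S|)+N\ge2N-1$. The first statement thus follows from
Theorem~\ref{thm:main}.

For the second, let $\theta^\star=0$. Write $\omega_u$ for the coefficient of
the injection meter at $u$, and let $v$ maximize $\omega_v$. Put
$\theta=\mathbf{1}_{\{v\}}$ and $T_k=\omega_k|h_k(\theta)|$. The injection meter
at $v$ has $T_k=\omega_v\sum_{u\neq v}d_{uv}$. This is at least
$\sum_{u\neq v}\omega_ud_{uv}$, which is the sum of $T_k$ over all other
injection meters. Among the $N-1$ flow meters on lines at $v$, the
$\lfloor(N-1)/2\rfloor+1$ with the largest $T_k$ have a strictly larger sum than
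the rest. All other flow meters have $T_k=0$.

Attack these $\lfloor(N-1)/2\rfloor+1$ flow meters and the injection meter at
$v$, making each of them read $h_k(\theta)$. The objective at $\theta^\star$ is
the sum of $T_k$ over the attacked meters. The objective at $\theta$ is the sum
over the unattacked meters, which is strictly smaller.

\begin{thebibliography}{99}
\bibitem{KZVRM} M.~D. Kaba, M.~Zhao, R.~Vidal, D.~P. Robinson, and E.~Mallada,
``What is the largest sparsity pattern that can be recovered by 1-norm
minimization?'' arXiv:1910.05652, 2019.
\end{thebibliography}

\end{document}
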